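# A Short Proof of the Exact Learnability of Subclasses of CDNF Formulas from Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Domingo's results that read-$k$ monotone DNF, Sat-$k$ $O(\log n)$-DNF and $O(\sqrt{\log n})$-size CDNF are exactly learnable from membership queries. The read-$k$ theorem follows from one exchange argument, applied to a minimal assignment whose value is still unknown. For the other two classes we write down the depth-3 hypothesis explicitly. This also removes the CNF size from the second result and extends the third to size $O(\log n)$.

## 1 Introduction

A basic question in exact learning is which DNF formulas can be identified efficiently from their values at chosen points. Domingo [**Dom96**] gave three such classes. His principal result is that, for fixed $k$, read-$k$ monotone DNF formulas are learnable from membership queries in time polynomial in their DNF and CNF size. The other two classes are Sat-$k$ $O(\log n)$-DNF and $O(\sqrt{\log n})$-size CDNF, both learned with depth-3 hypotheses. His method runs a learner of Angluin [**Ang88**] or Bshouty [**Bsh95**] against its dual, and needs an equivalence test for each class.

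The read-$k$ case was taken up again by Mishra and Pitt [**MP97**] and by Domingo, Mishra and Pitt [**DMP99**]. The simplest published route we know combines the reduction from learning to dualization [**BI95**] with the dualization algorithm of Eiter, Gottlob and Makino [**EGM03**], as streamlined in [**BDM23**]. That algorithm orders the variables and dualizes a chain of restrictions. Its analysis defines a parent relation on partial solutions, shows that there are no dead ends, generates the children of a node, and traverses the resulting tree.

We replace the dualization algorithm by one observation. If the value of the target is unknown anywhere, then it is unknown within distance $k+1$ of a maximal false assignment already found. The proof takes a few lines, and the learner only has to search those neighborhoods.

For the nonmonotone classes we use neither Bshouty's learners nor an equivalence test. One explicit formula serves as the hypothesis for both. Beyond basic facts on finite fields and the Fourier transform, everything we use is proved here. The origins of the ideas are discussed after each theorem.

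Section 2 fixes notation. Section 3 proves the read-$k$ theorem, and Section 4, which is independent of it, treats the other two classes. Section 5 concludes.

## 2 Preliminaries

We identify an assignment in $\{0,1\}^n$ with the subset of $[n]=\{1,\dots,n\}$ on which it is 1. Then $a+b$ denotes symmetric difference, and $|a+b|$ is the *distance* from $a$ to $b$. A set $X$ is *true* if $f(X)=1$, where $f$ is the target, and *false* otherwise. A membership query returns $f(X)$. Our learners are deterministic and are given $n$ and the parameters of the class. Polynomial bounds may always depend on $n$.

We write $d(f)$ for the least number of terms in a DNF for $f$, and $c(f)$ for the least number of clauses in a CNF. No term or clause contains both a variable and its negation. A DNF is *read-$k$* if every variable occurs at most $k$ times. It is a *Sat-$k$ $w$-DNF* if every term has at most $w$ literals and no assignment satisfies more than $k$ terms. Here $k\ge1$. A function is an *$r$-size CDNF* if $d(f),c(f)\le r$.

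Section 4 uses the Fourier expansion $g=\sum_U \hat g(U)\chi_U$ of a function $g:\{0,1\}^n\to\mathbb R$, where $\chi_U(x)=(-1)^{|U\cap x|}$. The *support* of $g$ is $\{U:\hat g(U)\ne0\}$, and $g$ is *$s$-sparse* if its support has at most $s$ members. Parseval's identity states that $\sum_U\hat g(U)^2=\mathbf E[g^2]$ under the uniform distribution.

## 3 Learning monotone formulas

Let $f$ be monotone, and fix any DNF for it. A minimal true set $T$ satisfies some term. The unnegated variables of that term form a true subset of $T$, hence all of $T$. So there are at most $d(f)$ minimal true sets, and if the DNF is read-$k$, each $i\in[n]$ lies in at most $k$ of them. Dually, there are at most $c(f)$ maximal false sets.

The learner keeps a list $P$ of true sets and a list $N$ of false sets.

**Definition 1.** A set is *decided* if it is a superset of a member of $P$ or a subset of a member of $N$.

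### 3.1 Learning read-$k$ monotone formulas

**Lemma 2.** *Suppose that $\emptyset$ is decided and that each $i\in[n]$ lies in at most $k$ members of $P$. If there is an undecided set, then there is one within distance $k+1$ of a member of $N$.*

*Proof.* Take a minimal undecided set $B$ and an element $i\in B$. The set $B\setminus\{i\}$ is decided and, like $B$, includes no member of $P$. Hence it is a subset of some $M\in N$. For each $T\in P$ with $i\in T$, choose an element of $T\setminus B$. Let $S$ consist of these at most $k$ elements, and put
$$X=(M\cup\{i\})\setminus S.$$
Since $X\supseteq B$, it is a subset of no member of $N$. Nor does $X$ include any $T\in P$. If $i\in T$, we have removed an element of $T$. If $i\notin T$, then $T\subseteq X$ would put the true set $T$ inside the false set $M$. So $X$ is undecided. □

```
P := empty list;  N := empty list;  X := ∅
repeat
    if f(X) = 1 then shrink X to a minimal true set and add it to P
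                else grow X to a maximal false set and add it to N
    look for an undecided X within distance k+1 of a member of N
until there is none
```

**Fig. 1.** The learner for read-$k$ monotone DNF.

**Theorem 3.** *For fixed $k$, read-$k$ monotone DNF formulas are exactly learnable from membership queries in time polynomial in $n$ and $\max\{d(f),c(f)\}$. The learner asks at most $(n+1)(d(f)+c(f))$ queries, and outputs both a read-$k$ monotone DNF and a monotone CNF for $f$.*

*Proof.* Run the algorithm of Figure 1. To shrink or grow $X$, try each element once and keep the change if the value of $f$ is preserved. By monotonicity one pass suffices, so an iteration asks at most $n+1$ queries. The search compares at most $c(f)(n+1)^{k+1}$ sets with the two lists and asks no queries.

Since $X$ is undecided, each iteration adds a new minimal true set or a new maximal false set. Hence there are at most $d(f)+c(f)$ iterations. The first one decides $\emptyset$, so by Lemma 2 every set is decided when the algorithm stops. This means that
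$$f=\bigvee_{T\in P}\ \bigwedge_{i\in T}x_i=\bigwedge_{M\in N}\ \bigvee_{i\notin M}x_i.\qquad\square$$

Maintaining two lists in this way is standard [**Ang88**, **BI95**, **GK99**]. Adding an element to a maximal false set and repairing the result is also a classical move [**TIAS77**, **LLR80**, **CKS08**], used there to enumerate the maximal false sets. That $k$ deletions suffice is the local fact behind [**EGM03**]; see [**BDM23**, Lemma 4.1]. The simplification here is to aim this move at a *minimal undecided* set. We never ask whether that set is true or false, so one argument shows that both lists are complete. We have not consulted the full proofs in [**MP97**, **DMP99**], and we claim no improvement in running time.

The proof in [**Dom96**, Lemma 5] instead searches all true assignments that have a false neighbor, and bounds their number by $n^{k+1}$. That bound does not hold as written: the read-once formula $x_1x_2\vee\dots\vee x_{n-1}x_n$ has at least $3^{n/2-1}$ such assignments. Lemma 2 needs no count of this kind.

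## 4 Learning arbitrary formulas

We need a small set of points on which no nonzero sparse function vanishes identically. The powering construction of Alon, Goldreich, Håstad and Peralta [**AGHP92**] provides one, and we include the proof.

**Lemma 4.** *In time polynomial in $n$ and $s$, one can construct $H\subseteq\{0,1\}^n$ such that every nonzero $s$-sparse function is nonzero at some point of $H$.*

*Proof.* Choose $m$ with $ns<2^m\le 2ns$, and construct $F=GF(2^m)$ by exhaustive search for an irreducible polynomial. View $F$ as $GF(2)^m$ with the usual inner product. Let $H$ consist of the points
$$a(\alpha,y)=\big(\langle\alpha,y\rangle,\langle\alpha^2,y\rangle,\dots,\langle\alpha^n,y\rangle\big),\qquad \alpha,y\in F.$$
Let $g$ be nonzero and $s$-sparse. With $p_U(z)=\sum_{i\in U}z^i$, we have
$$g(a(\alpha,y))=\sum_U\hat g(U)(-1)^{\langle p_U(\alpha),y\rangle}.$$
Fix $V$ in the support of $g$. For each other $U$ in the support, $p_U-p_V$ has at most $n$ roots. Since $|F|>ns$, some $\alpha$ is a root of none of these polynomials. For this $\alpha$, the displayed function of $y$ has Fourier coefficient $\hat g(V)\neq0$ at $p_V(\alpha)$, so it is not identically zero. □

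### 4.1 Learning Sat-$k$ $O(\log n)$-DNF formulas

**Proposition 5.** *Let $f$ be a Sat-$k$ $w$-DNF and let $D=kw$. The support of $f$ has at most $4^D$ members, each of size at most $D$.*

*Proof.* Expand the disjunction by inclusion–exclusion. Products of more than $k$ terms vanish, so $f$ is an integer combination of terms with at most $D$ literals. Each literal has the form $(1\pm\chi_{\{i\}})/2$. Thus $\hat f(U)=0$ for $|U|>D$, and every $\hat f(U)$ is an integer multiple of $2^{-D}$. As $\sum_U\hat f(U)^2\le1$, at most $4^D$ coefficients are nonzero. □

**Theorem 6.** *Sat-$k$ $w$-DNF formulas are exactly learnable from membership queries in time polynomial in $n$ and $2^{kw}$, with a depth-3 formula as hypothesis. For fixed $k$ and $w=O(\log n)$, the time is polynomial in $n$.*

*Proof.* Put $D=kw$ and take $H$ from Lemma 4 with $s=4^D$. Let $K$ be the family of all subsets of members of the support of $f$. By Proposition 5, $|K|\le 8^D$.

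We first find $K$. For $S\subseteq[n]$, define
$$\Delta_S(x)=\sum_{R\subseteq S}(-1)^{|R|}f(x+R)=2^{|S|}\sum_{U\supseteq S}\hat f(U)\chi_U(x).$$
The second equality holds because $\sum_{R\subseteq S}(-1)^{|R|}\chi_U(R)$ is $2^{|S|}$ if $S\subseteq U$, and 0 otherwise. So $\Delta_S$ is $4^D$-sparse, and it is nonzero exactly when $S\in K$. Evaluating it on $H$ therefore tests whether $S\in K$, using $2^{|S|}|H|$ queries.

Since $K$ is closed under subsets, we find all of it by testing $\emptyset$ and then every one-element extension of each accepted set. This takes at most $1+n8^D$ tests, on sets of size at most $D+1$.

With at most $|H|(|K|+1)$ further queries, we output
$$h(x)=\bigvee_{\substack{a\in H\\ f(a)=1}}\ \ \bigwedge_{\substack{S\in K\\ f(a+S)=0}}\ \ \bigvee_{i\in S}\,(x_i=a_i).$$
Each condition $x_i=a_i$ is a literal, so $h$ has depth 3. The conjunction indexed by $a$ rejects $x$ exactly when some $S\in K$ satisfies $S\subseteq a+x$ and $f(a+S)=0$.

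Suppose $f(x)=1$, and let $t$ be a term of $f$ satisfied by $x$. As $t$ is nonzero and $2^w$-sparse, some $a\in H$ satisfies it too. Then $a+x$ contains no variable of $t$, so $a+S$ satisfies $t$ for all $S\subseteq a+x$. Hence $h(x)=1$.

Suppose $f(x)=0$, and let $a\in H$ be true. Take a minimal $S\subseteq a+x$ with $f(a+S)=0$. One exists because $a+x$ itself qualifies. Then $S\neq\emptyset$, and $f(a+R)=1$ for all $R\subsetneq S$. It follows that $\Delta_S(a)=-(-1)^{|S|}\ne0$, so $S\in K$ and the conjunction indexed by $a$ rejects $x$. Hence $h(x)=0$. □

The bound in [**Dom96**, Theorem 9] also allows polynomial dependence on the CNF size, which is not needed here.

The ingredients have earlier sources. Sparsity bounds such as Proposition 5, and their use for exact learning, come from [**KM93**, **Kha94**, **BF+94**]. Growing subsets of the Fourier support one variable at a time appears in [**BMOS05**, **AFK13**]. The shape of $h$ is the dual form of Bshouty's monotone theory [**Bsh95**, **BC+96**]. The shortcut is the last paragraph of the proof. It shows that one family $K$ supplies the clauses for every $a$, so no counterexamples are needed to find them.

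### 4.2 Learning bounded size CDNF formulas

This class needs no algorithm of its own.

**Lemma 7.** *Every Boolean function $f$ has a decision tree of depth at most $d(f)+c(f)$.*

*Proof.* We use induction on $d(f)+c(f)$. Constant functions have depth 0. Otherwise take a term of a smallest DNF and a clause of a smallest CNF. They share a literal, or else some assignment would satisfy the term and falsify the clause. Branch on that literal. The clause disappears on one branch and the term on the other, so the induction hypothesis applies to both restrictions. □

**Theorem 8.** *The class of $O(\log n)$-size CDNF, and in particular that of $O(\sqrt{\log n})$-size CDNF, is exactly learnable from membership queries in polynomial time, with a depth-3 formula as hypothesis.*

*Proof.* The accepting paths of the tree in Lemma 7 form a Sat-1 $O(\log n)$-DNF. Apply Theorem 6. □

Branching on a shared literal is a familiar argument. In [**Dom96**, Lemma 10] it is applied to the two depth-3 hypotheses. Their size can be quadratic in that of the target, which accounts for the square root in the original statement. Applying it to the target avoids this loss.

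## 5 Conclusions

All three learnability results of [**Dom96**] have short direct proofs. The read-$k$ theorem rests on Lemma 2 alone. That lemma restricts only the terms found so far, so the learner need not know $k$: it can use the largest number of members of $P$ that share an element. The two nonmonotone results are both cases of Theorem 6. Its hypothesis has depth 3, and the question of proper learning raised in [**Dom96**] is not addressed here.
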